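# Low rank and low dimension: limits of dimensional Byzantine resilience for structured gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an attacker rewrites an $\epsilon$-fraction of the workers' values in each of $d$ dimensions. The trimmed mean then has worst-case squared error of order $\epsilon d$, in units of the largest eigenvalue of the gradient covariance. We determine how far this can be reduced when the server knows the structure of the correct gradients, for $\epsilon\le 1/4$, finite second moments, and in the limit of many workers.

For $d_1\times d_2$ gradients of rank at most $n$, we find the optimal error up to universal constants and an additive $C^n(d_1+d_2)$. For fixed $n$ the main term has order $\epsilon^{1+1/(2n-1)}d$. We also find, up to universal constants and for every $k$, the smallest error that any $k$-dimensional smooth structure allows. The lower bounds hold for all aggregation rules. The matching rules are not computationally efficient.

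## 1 Introduction

Distributed training depends on a server that combines gradients it cannot fully trust. In the classic Byzantine model [2], $q$ of the $m$ workers send arbitrary vectors. Xie, Koyejo and Gupta [1] introduced a generalized model for failures in communication. There, $q$ values may be rewritten in each of the $d$ dimensions, and the affected workers may differ between dimensions. It is possible that no gradient arrives intact.

Write $\epsilon=q/m$. For $1\le q\le m/4$, and with $q$ as the trimming parameter, [1] bounds the mean squared error of the trimmed mean by $O(\epsilon V)$ and that of Phocas by $O(V)$. Here $V$ is the trace of the gradient covariance, which can be $d$ times its largest eigenvalue $\sigma^2$. In the classic model, error $O(\epsilon\sigma^2)$ is attainable with enough workers [3, 4]. In the generalized model, the factor $d$ is unavoidable for arbitrary gradients.

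Gradients, however, are often structured. For a fully connected layer and a batch of $n$ samples, the gradient is a matrix of rank at most $n$. If the loss depends only on $k$ linear combinations of the parameters, the gradient lies in a fixed $k$-dimensional subspace. One may hope that such redundancy removes the factor $d$.

The closest earlier analysis [5] leaves two gaps. First, it treats only linear structure. Second, its bounds for such structure apply only when most vectors can be repaired individually.

We address both gaps. Throughout, errors are in units of $\sigma^2$, the number of workers tends to infinity, and computation is unrestricted. For $\epsilon\le1/4$, our contributions are:

- **Low rank.** We determine the optimal error over all distributions on matrices of rank at most $n$, up to universal constants and an additive $C^n(d_1+d_2)$ (Theorem 1). For rank one the main term is $\epsilon^2d$. For $n\ge\log(1/\epsilon)$, the gain over the trimmed mean is at most $O(\log^2(1/\epsilon))$. For $n\ge1/\epsilon$, it is at most a constant.
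- **Low dimension.** We prove a lower bound for every $k$-dimensional $C^1$ manifold, and construct a subspace that attains it within a universal constant (Theorem 2). For fixed $\epsilon$, this error has order $d$, $\sqrt d$ or $1$ according as the ratio $k/d$ is fixed above, at or below $1-2\epsilon$.

## 2 Model

The correct gradients $v_1,\dots,v_m\in\mathbb R^d$ are i.i.d. from a distribution $G$ with mean $g$ and finite second moments. Let $\sigma^2(G)$ be the largest eigenvalue of its covariance. The server knows a set $\mathcal S\subseteq\mathbb R^d$ that supports $G$, but does not know $G$ or $\sigma^2(G)$.

Fix $0<\epsilon<1/2$ and let $q=\lfloor\epsilon m\rfloor$. The attacker sees the gradients and replaces at most $q$ values in each dimension. The server applies a rule $\mathtt{Aggr}_m$ to the result $\tilde v$.

Norms are Euclidean for vectors and Frobenius for matrices, unless marked otherwise. Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

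## 3 Byzantine resilience

We measure the best constant in the resilience definition of [1], relative to $\sigma^2$.

**Definition 1 (Optimal resilience).** $\Delta^*(\mathcal S,\epsilon)$ is the infimum of all $\Delta$ for which some sequence of rules satisfies
$$\limsup_{m\to\infty}\ \sup_{\text{attacks}}\ \mathbb E\|\mathtt{Aggr}_m(\tilde v)-g\|^2\le\Delta\,\sigma^2(G)$$
for every $G$ supported on $\mathcal S$.

**Definition 2 (Modulus).** $\omega(\mathcal S,p)$ is the least $\omega$ such that $\|\mathbb EZ\|^2\le\omega\|\mathrm{Cov}\,Z\|_{\rm op}$ for every finitely supported random vector $Z\in\mathcal S-\mathcal S$ with $\Pr(Z_j\ne0)\le p$ for all $j$.

The baseline uses no structure. All proofs are in the appendix.

**Proposition 1.** *For $p<1$, $\omega(\mathcal S,p)\le pd/(1-p)$. The $q$-trimmed mean attains $\Delta=2\epsilon d/(1-2\epsilon)$.*

Two standard reductions connect the definitions. For a tuple $y=(y_1,\dots,y_m)$, let $\bar y$ be its mean and $\hat\sigma(y)^2$ the largest eigenvalue of its empirical covariance.

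**Lemma 1.** *Let $\mathcal S$ be semialgebraic and $\omega=\omega(\mathcal S,2\epsilon)$. For every $m$ there is a rule with $\|\mathtt{Aggr}_m(\tilde v)-\bar v\|^2\le4\omega\,\hat\sigma(v)^2$. Hence $\Delta^*(\mathcal S,\epsilon)\le4\omega$.*

**Lemma 2.** *Let $(X,X')$ be a finitely supported random pair of points of $\mathcal S$, with both covariances at most $\sigma^2I$. If $\Pr(X_j\ne X'_j)<2\epsilon$ for all $j$, then*
$$\Delta^*(\mathcal S,\epsilon)\ge\frac{\|\mathbb EX-\mathbb EX'\|^2}{4\sigma^2}.$$

## 4 Structure-based aggregation

### 4.1 Low rank

Let $\mathcal M_n$ be the set of $d_1\times d_2$ matrices of rank at most $n$, viewed as vectors of dimension $d=d_1d_2$. With $\ell=\log(1/\epsilon)$, define
$$\Phi_n(\epsilon)=\begin{cases}n^{-2}\,\epsilon^{1+1/(2n-1)},&n\le\ell,\\[3pt] \epsilon\,\min\{1,\ \ell^{-2}\log^2(2n/\ell)\},&n>\ell.\end{cases}$$

**Theorem 1 (Low-rank gradients).** *For all $n,d_1,d_2\ge1$ and $0<\epsilon\le1/4$,*
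$$c\,\Phi_n(\epsilon)\,d\ \le\ \Delta^*(\mathcal M_n,\epsilon)\ \le\ C\,\Phi_n(\epsilon)\,d+C^n(d_1+d_2).$$

The bounds match up to constants once $\min(d_1,d_2)\ge C^n/\Phi_n(\epsilon)$. The lower bound holds at every width, so even rank one does not remove the factor $d$.

The exponent comes from a flow problem. The difference of two gradients has rank at most $2n$. For the attack to succeed, this difference must be sparse while having nearly the same row and column sums as its mean. It therefore acts as a flow from rows to columns through an $O(\epsilon)$ fraction of the entries. For small $n$, the cheapest such flow is, up to constants, a staircase with $2n-1$ steps.

### 4.2 Beyond low rank

The set $\mathcal M_n$ has dimension at most $n(d_1+d_2)$, far below $d$ for wide layers. We next ask what the best structure of a given dimension $k$ can achieve. Put
$$h=k-1-(1-2\epsilon)d,\qquad \xi=\tfrac12\Big(h+\sqrt{h^2+8\epsilon d}\Big).$$

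**Theorem 2 (Low-dimensional gradients).** *Let $1\le k\le d$ and $0<\epsilon<1/2$.*

*(a) If $\mathcal S$ contains a $k$-dimensional $C^1$ submanifold of $\mathbb R^d$, then $\Delta^*(\mathcal S,\epsilon)\ge\xi/7$.*

*(b) Some $k$-dimensional linear subspace $\mathcal S$ has $\Delta^*(\mathcal S,\epsilon)\le5\xi/(1-2\epsilon)$.*

There are three regimes:
$$\xi\asymp\begin{cases}h,&h\ge\sqrt{\epsilon d},\\ \sqrt{\epsilon d},&|h|\le\sqrt{\epsilon d},\\ \epsilon d/|h|,&h\le-\sqrt{\epsilon d}.\end{cases}$$
At $k=d$ we have $\xi=2\epsilon d$. For $\epsilon\le1/4$, the trimmed mean remains optimal up to a constant under any set of at most $\epsilon d$ linear constraints.

The main step in (a) is a statement about arbitrary hyperplanes.

**Proposition 2.** *Let $a_1,\dots,a_d\in\mathbb R^k$ with $d\ge k$. Let $0<t<k/d$ and $s=k-td$. There is a finitely supported random vector $Z\in\mathbb R^k$ with*
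$$\Pr(a_j^\top Z=0)\ge t\ \text{ for all } j,\qquad \mathrm{Cov}\,Z\preceq I,\qquad\|\mathbb EZ\|^2=s/6.$$

Generic intersections of $td$ hyperplanes have dimension $s$. The proposition turns each remaining dimension into a constant amount of squared bias, however ill-conditioned the hyperplanes are.

### 4.3 Convergence analysis

Suppose the stochastic gradients at every point lie in $\mathcal S$. The rule of Lemma 1 can then be inserted into the smooth convergence bound of [1, Theorem 4], with $\Delta$ the supremum over points of $8\omega\,\mathbb E\hat\sigma(v)^2+2V/m$. Conversely, a fixed number of iterations does not evade our lower bounds.

**Corollary 1.** *Let $f(x;z)=\frac12\|x\|^2-\langle x,z\rangle$ and $F=\mathbb Ef$, where $z\sim G$ is supported on $\mathcal S$. Fix $T$. In each of $T$ iterations, every worker returns a gradient at one fresh sample, and the attacker acts as in Section 2. Suppose an algorithm satisfies*
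$$\limsup_{m\to\infty}\ \sup_{\rm attacks}\ \mathbb E\|\nabla F(x^T)\|^2\le\Delta\sigma^2(G)$$
*for every such $G$. Then $\Delta$ obeys the lower bounds of Theorems 1 and 2(a), under their respective hypotheses.*

### 4.4 Time complexity

The rule of Lemma 1 optimizes over all tuples consistent with the received data, and we do not give an efficient implementation. The subspace in Theorem 2(b) also requires high numerical precision. The purpose of both is to show that the lower bounds are sharp.

## 5 Discussion

Dimension alone does not determine the value of structure. For fixed $n$ and $\epsilon\le1/4$, and wide layers, the best subspace of the same dimension as $\mathcal M_n$ has error $O(\epsilon)$. The error for $\mathcal M_n$ itself grows linearly in $d$.

Theorem 1 ranges over all distributions on $\mathcal M_n$. Averages of $n$ i.i.d. rank-one matrices form a smaller class when $n\ge2$. For that class we prove only the lower bound $c\epsilon^2d/n$ (Appendix A.2), which is still linear in $d$.

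As in [1], workers send their gradients unchanged. Protocols in which they re-encode gradients or keep state are outside our model.

## 6 Related work

The failure model is that of [1]. Its statistical counterpart is cellwise contamination [6], and a version for regression is studied in [7]. Robust principal component analysis [8] repairs a single low-rank matrix under incoherence and random-support assumptions, which we do not make.

The closest work is by Liu, Park, Rekatsinas and Tzamos [5], who mainly study Gaussian data in a subspace. They reduce coordinate corruption to sample corruption through the minimum distance of the subspace. That argument underlies the upper bound in the third regime of Theorem 2, well below the threshold. Our results add the following.

- **Nonlinear structure.** We know of no earlier minimax bound for low-rank-valued samples under a per-dimension budget.
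- **Lower bounds for every subspace.** The subspace lower bound in [5] uses a stronger attacker, who has only a total budget. Their lower bound with a per-dimension budget assumes full-rank covariance. Ours covers every subspace, for distributions with finite second moments.
- **Rates when repair fails.** The first two regimes of Theorem 2 lie outside the range of their reduction.

Several tools are borrowed. Lemmas 1 and 2 follow the modulus-of-continuity method [9], and the rule is a variant of smallest-eigenvalue averaging [10]. Corollary 1 uses the argument of [11]. Lemma 3 is related to results that find large zero submatrices in sparse low-rank matrices [12]. Proposition 2 uses a regularized form of Forster's scaling [13] and a known formula for expected projections under determinantal sampling [14]. Its potential function was suggested by regularization methods in discrepancy theory [15].

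## 7 Conclusion

In the limit of many workers, we have determined how much low rank, and how much any smooth structure of a given dimension, can improve on the trimmed mean. Efficient rules, bounds for few workers, and the sharp rate for i.i.d. minibatches remain open.

## Appendix

### A.1 Byzantine resilience

Let $Y$ be a real random variable of variance at most $1$, and $E$ an event of probability $\pi<1$. Cauchy–Schwarz for $\mathrm{Cov}(Y,\mathbf 1_E)$ gives
$$|\mathbb EY-\mathbb E[Y\mid E^c]|\le\sqrt{\pi/(1-\pi)}.\tag{1}$$

**Proof of Proposition 1.** For the modulus, apply (1) to each $Z_j$ with $E=\{Z_j\ne0\}$.

In each dimension, the trimmed mean lies between the averages of the $m-2q$ smallest and the $m-2q$ largest original values. By (1) for the empirical distribution, its squared distance from $\bar v$ is at most $2q/(m-2q)$ times the trace of the empirical covariance. Take expectations and let $m\to\infty$. ∎

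**Proof of Lemma 1.** Call $y\in\mathcal S^m$ a candidate if it differs from $\tilde v$ in at most $q$ places per dimension. For two candidates, apply Definition 2 to $y_i-y_i'$ with $i$ uniform. Since $\hat\sigma$ is a seminorm,
$$\|\bar y-\bar y'\|\le\sqrt\omega\,(\hat\sigma(y)+\hat\sigma(y')).$$

Take a sequence of candidates along which $\hat\sigma$ tends to its infimum. Their means are bounded, and any limit point lies within $2\sqrt\omega\,\hat\sigma(y)$ of $\bar y$ for every candidate $y$. Output the point of least norm with this property. This rule is semialgebraic, hence measurable.

The first claim follows because $v$ is a candidate. The second follows from $\mathbb E\|\bar v-g\|^2\to0$ and $\mathbb E\hat\sigma(v)^2\to\sigma^2(G)$, the latter by the law of large numbers in $L^1$. ∎

**Proof of Lemma 2 and Corollary 1.** Draw $m$ independent copies of $(X,X')$. With probability tending to one, the two tuples differ in at most $2q$ places in every dimension. There is then a hybrid tuple within $q$ places per dimension of both. Given either tuple, the attacker samples the other from its conditional law and sends the hybrid when it exists.

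The server's output $z$ is then the same in both cases, and
$$\|z-\mathbb EX\|^2+\|z-\mathbb EX'\|^2\ge\tfrac12\|\mathbb EX-\mathbb EX'\|^2.$$
This proves the lemma.

For the corollary, the gradients are $x-z$ and $\nabla F(x)=x-\mathbb Ez$. Repeating the attack makes all $T$ iterations agree with probability tending to one. Both lower bounds below are obtained from pairs as in Lemma 2, so both carry over. ∎

### A.2 Low rank: lower bound

**The staircase.** Choose integers $L,K\ge1$ and a real $\lambda$ satisfying
$$(L+1)K\le2n,\qquad\lambda\ge\max(2,K),\qquad K\lambda^L=(2L+1)/\epsilon.\tag{2}$$
For $0\le l\le L$, put
$$\alpha_l=\lambda^{-l}/N,\qquad\beta_l=\lambda^{l-L}/N,\qquad\nu_l=\sum_{i\le l}(\alpha_i-\beta_i),$$
where $N=\sum_{l=0}^L\lambda^{-l}\in[1,2]$. Set $\nu_{-1}=0$, and note that $\nu_L=0$.

Labels are pairs $(l,i)\in\{0,\dots,L\}\times\{1,\dots,K\}$. A row label equals $(l,i)$ with probability $\alpha_l/K$. An independent column label equals $(l,i)$ with probability $\beta_l/K$. Define a kernel on pairs of labels by
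$$\Gamma\big((l,i),(l,i)\big)=\frac{K(\nu_l+\beta_l)}{\alpha_l\beta_l},\qquad\Gamma\big((l+1,i'),(l,i)\big)=-\frac{\nu_l}{\alpha_{l+1}\beta_l},$$
with all other values zero. Since $\nu_l+\beta_l=\nu_{l-1}+\alpha_l$, averaging $\Gamma$ over either label gives $1$.

The definition has $2L+1$ layers, one for each admissible $l$ in each formula. Each layer has probability between $\lambda^{-L-1}/4$ and $\lambda^{-L}/K$. On it, $|\Gamma|$ is at most the reciprocal of that probability, because $|\nu_l|\le 1$ and $|\nu_l+\beta_l|\le1$. Hence
$$\Pr(\Gamma\ne0)\le\epsilon,\qquad\mathbb E\Gamma^2\le4(2L+1)\lambda^{L+1}=\frac{4(2L+1)^2\lambda}{K\epsilon}.$$

**The two distributions.** The kernel $\Gamma-1$ is centered in each argument and has at most $2n$ rows, so its rank is at most $2n-1$. Take its singular value decomposition with respect to the two label distributions. Splitting the terms gives
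$$\Gamma-1=\Gamma_1-\Gamma_2,$$
with ranks at most $n-1$ and $n$. Each part is centered in each argument and has second moment at most $\mathbb E\Gamma^2$.

Give the rows and columns of a $d_1\times d_2$ matrix independent labels $s_i$ and $t_j$. Set
$$X_{ij}=1+\Gamma_1(s_i,t_j),\qquad X'_{ij}=\Gamma_2(s_i,t_j).$$
Both matrices lie in $\mathcal M_n$, and they differ at each entry with probability at most $\epsilon$. Two distinct entries of either matrix are uncorrelated, as one sees by averaging over a label they do not share. Also $\|\mathbb EX-\mathbb EX'\|^2=d$. Lemma 2 gives
$$\Delta^*(\mathcal M_n,\epsilon)\ge\frac{K}{16(2L+1)^2\lambda}\,\epsilon d.\tag{3}$$

**Parameters.** We may assume that $\ell$ exceeds a large constant. Otherwise $\Phi_n(\epsilon)\asymp1$, and the bound follows by monotonicity in $n$ and $\epsilon$.

- If $2n\le\ell$, take $K=1$ and $L=2n-1$. Then $e\le\lambda\le3\epsilon^{-1/L}$, and (3) is the claim.
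- If $\ell<2n\le e^8\ell$, use the first case with rank $\lfloor\ell/2\rfloor$. This gives $c\epsilon d/\ell^2$, and here $\Phi_n(\epsilon)\asymp\epsilon/\ell^2$.
- If $u=2n/\ell>e^8$, take $L=\lceil4\ell/\log u\rceil$, so that $L+1\le\ell$. Put $\kappa=((2L+1)/\epsilon)^{1/(L+1)}$, which lies in $[e,3u^{1/4}]$, and $K=\lfloor\kappa\rfloor$. Then $(L+1)K\le3\ell u^{1/4}\le2n$. The last equation in (2) gives $\kappa\le\lambda\le4K$. Thus (3) is at least $c\epsilon d/L^2\ge c\Phi_n(\epsilon)d$. ∎

**Minibatches.** Take the rank-one pair, with $L=K=1$ and $\epsilon/n$ in place of $\epsilon$, and average $n$ independent copies. The averages differ at each entry with probability at most $\epsilon$. Their covariances are at most $Cn\epsilon^{-2}I$. The argument of Lemma 2 gives the bound $c\epsilon^2d/n$ stated in Section 5.

### A.3 Low rank: upper bound

The following lemma supplies potentials that certify the cost of any sparse low-rank flow. Define
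$$\mathcal J(\theta)=\int_0^\infty u\min(1,\theta e^{-u})\,du.$$
Then $\mathcal J(\theta)\le\theta$ always, and $\mathcal J(\theta)\le(1+\log\theta)^2$ for $\theta\ge1$.

**Lemma 3.** *Let $M$ have rank at most $r$. Give its rows and columns probability weights $\alpha_i$ and $\beta_j$, and suppose $\sum_{M_{ij}\ne0}\alpha_i\beta_j\le p$. Suppose $\theta>0$ satisfies*
$$w:=\log\frac1{16\theta p}-r\log(1+1/\theta)>0.$$
*Then there are $f_i,f_j'\in[0,1]$ with*
$$\sum_i\alpha_if_i-\sum_j\beta_jf'_j\ge\frac12,\qquad\sum_{M_{ij}\ne0}\alpha_i\beta_j(f_i-f'_j)^2\le\frac{2p\,\mathcal J(\theta)}{w^2}.$$

*Proof.* Let $e_j=\sum_{i:M_{ij}\ne0}\alpha_i$, so that $\sum_j\beta_je_j\le p$. Let $x_i=\min\{e_j:M_{ij}\ne0\}$, with $x_i=\infty$ for a zero row.

Scan the columns in increasing order of $e_j$, keeping each one that is outside the span of its predecessors. At most $r$ are kept. Call their $e$-values $\tau_1,\tau_2,\dots$. Every column with $e_j\le\tau$ is a combination of kept columns with $\tau_l\le\tau$. Therefore
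$$\sum_{i:x_i\le\tau}\alpha_i\le\sum_{\tau_l\le\tau}\tau_l=:\tau S(\tau).$$

View $\log\max(\theta,S(\tau))$ as a function of $\log\tau$. It starts at $\log\theta$ and never goes below that value. Its upward jumps total at most $r\log(1+1/\theta)$. Between jumps it has slope $-1$ wherever $S>\theta$. So $\{S>\theta\}$ has measure at most $r\log(1+1/\theta)$ under $d\tau/\tau$. The set
$$\{\tau\in[4p,\,1/(4\theta)]:S(\tau)\le\theta\}$$
therefore has measure at least $w$. Let $\nu$ be $d\tau/\tau$ restricted to this set and normalized. Put $f_i=\nu([0,x_i])$ and $f'_j=\nu([0,e_j])$.

For each $\tau$ in the set, the rows with $x_i\le\tau$ have weight at most $\theta\tau\le1/4$. The columns with $e_j\ge\tau$ have weight at most $p/\tau\le1/4$. Integrating against $\nu$ proves the first inequality.

If $M_{ij}\ne0$, then $x_i\le e_j$ and
$$(f_i-f'_j)^2=2\int_{x_i}^{e_j}\nu([\tau,e_j])\,\nu(d\tau).$$
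Summing within column $j$ gives
$$\sum_{i:M_{ij}\ne0}\alpha_i(f_i-f'_j)^2\le\frac2{w^2}\int_0^{e_j}\min(e_j,\theta\tau)\log\frac{e_j}\tau\,\frac{d\tau}\tau=\frac{2e_j\mathcal J(\theta)}{w^2}.$$
Multiply by $\beta_j$ and sum. ∎

**Choice of $\theta$.** Put $r=2n$. If $\ell$ is bounded by a constant or $r>\epsilon^{-1/4}$, then $\Phi_n(\epsilon)\asymp\epsilon$ and Proposition 1 suffices. Otherwise we use Lemma 3 with $p=4\epsilon$, as follows.

- If $r-1\le\ell/10$, take $\theta=e^{10}\epsilon^{1/(r-1)}\le1$. Then $w\ge10(r-1)-\log64-r\log2\ge r$.
- If $r-1>\ell/10$, take $\theta=20r/\ell\ge2$. Then $w\ge\ell-\log64-\log\theta-\ell/20\ge\ell/2$.

In both cases $\mathcal E:=2p\mathcal J(\theta)/w^2\le C\Phi_n(\epsilon)$.

Let $Z\in\mathcal M_n-\mathcal M_n$ be as in Definition 2, with each entry nonzero with probability at most $2\epsilon$. Scale it so that $\mathrm{Cov}\,Z\preceq I$, and put $\mu=\mathbb EZ$. The rank of $Z$ is at most $r$. By (1), $|\mu_{ij}|\le1$, so $\mathbb E\|Z\|^2\le2d$. Write $D=d_1+d_2$. By Lemma 1, it suffices to prove
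$$\|\mu\|^2\le C\mathcal Ed+C^rD.$$

**Step 1: the mean is close to low rank.** Let $\mu_1$ be a best rank-$2r$ approximation of $\mu$. If $\mu_1\ne\mu$, let $\varsigma$ be the $2r$-th singular value of $\mu$. Compress $Z$ to the top $2r$ left and right singular vectors of $\mu$.

The compression has rank at most $r$. By the Eckart–Young theorem, its squared distance from its mean is at least $r\varsigma^2$. The expectation of this squared distance is at most $4r^2$. Thus $\varsigma^2\le4r$, and in all cases
$$\|\mu-\mu_1\|^2\le4rD.$$

**Step 2: reduction to rank-one blocks.** The unit sphere of the row space of $\mu_1$ has a $1/40$-net of size at most $N=81^{2r}$. Partition the rows into classes $I$ according to the net point nearest their direction, assigning zero rows arbitrarily.

Let $u_I$ be a unit vector supported on $I$ and proportional there to the row norms, chosen arbitrarily on $I$ if those norms vanish. Let $P$ be the orthogonal projection onto the span of the $u_I$. Replacing each row's direction by its net point gives a matrix fixed by $P$. Hence $\|\mu_1-P\mu_1\|\le\|\mu\|/40$.

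Define column classes $J$, unit vectors $u'_J$ and a projection $P'$ in the same way. Then $\mu_2=P\mu_1P'$ has the form $\sum_{I,J}c_{IJ}u_I{u'_J}^{\!\top}$, and
$$\|\mu-\mu_2\|\le\|\mu\|/20+\sqrt{4rD}.\tag{4}$$

**Step 3: a test matrix.** On the block $I\times J$, use the weights $\alpha_i=(u_I)_i^2$ and $\beta_j=(u'_J)_j^2$. The support of $Z$ in this block has expected weight at most $2\epsilon$. With probability at least $1/2$, its weight is at most $4\epsilon$. On that event, take $f,f'$ from Lemma 3 for this block, and otherwise take them to be zero.

Define $W_{ij}=(f_i-f'_j)(\mu_2)_{ij}$ block by block. Then $\|W\|\le\|\mu_2\|$. Lemma 3 and Cauchy–Schwarz give
$$\mathbb E\langle W,\mu_2\rangle\ge\tfrac14\|\mu_2\|^2,\qquad\mathbb E\langle W,Z\rangle\le\sqrt{2d\mathcal E}\,\|\mu_2\|.$$

Moreover, $W$ lies in a fixed subspace of dimension at most $\sum_{I,J}(|I|+|J|)\le ND$. The projection of $Z-\mu$ onto this subspace has expected squared norm at most $ND$. So
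$$|\mathbb E\langle W,Z-\mu\rangle|\le\sqrt{ND}\,\|\mu_2\|.$$

Writing $\mu_2=Z-(Z-\mu)-(\mu-\mu_2)$, we obtain
$$\tfrac14\|\mu_2\|\le\sqrt{2d\mathcal E}+\sqrt{ND}+\|\mu-\mu_2\|.$$
Together with (4), this yields
$$\tfrac34\|\mu\|\le4\sqrt{2d\mathcal E}+4\sqrt{ND}+5\sqrt{4rD},$$
which completes the proof of Theorem 1. ∎

### A.4 Hyperplanes

We prove Proposition 2. Until Step 5, assume that every $k$ of the $a_j$ are linearly independent. Call a finitely supported $Z$ *admissible* if $\Pr(a_j^\top Z=0)\ge t$ for all $j$.

**Step 1: weights.** Let $A_J$ be the matrix with rows $a_j^\top$, $j\in J$. For $R\succ0$ and weights $c_j>0$, put $H_c=\sum_jc_ja_ja_j^\top$. Expansion in principal minors gives
$$\det(R+H_c)=\det R\ \sum_{J}\det(A_JR^{-1}A_J^\top)\prod_{j\in J}c_j.\tag{5}$$
The nonzero terms are those with $|J|\le k$. The point $(t,\dots,t)$ is interior to the convex hull of their indicator vectors. Hence
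$$\log\det(R+H_c)-t\sum_j\log c_j$$
is coercive and has positive definite Hessian as a function of $(\log c_j)_j$.

Let $\psi(R)$ be its minimum, $c(R)$ its minimizer, and $H(R)=H_{c(R)}$. These depend smoothly on $R$, and
$$c_j\,a_j^\top(R+H_c)^{-1}a_j=t\quad\text{for all }j.\tag{6}$$
The function $\psi$ is increasing and concave. It satisfies $\nabla\psi(R)=(R+H(R))^{-1}$ and $\psi(\tau R)=\psi(R)+s\log\tau$.

We claim that $c(R)$ is the coordinatewise largest $c'\ge0$ such that
$$c'_ja_ja_j^\top\preceq t(R+H_{c'})\quad\text{for all }j.$$
It is feasible by (6). Suppose a feasible $c'$ has $\theta=\max_jc'_j/c_j>1$. Then $R+H_{c'}\prec\theta(R+H_c)$. At a maximizing index, (6) gives $c'_ja_j^\top(R+H_{c'})^{-1}a_j>t$, a contradiction.

These constraints are linear matrix inequalities in $(R,c')$. Consequently each $c_j(R)$ is concave, increasing and homogeneous of degree one.

**Step 2: sampling.** For every $u$ and every $R\succ0$, there is an admissible $Z$ with
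$$\mathbb EZ=u,\qquad\mathrm{tr}(R\,\mathrm{Cov}\,Z)=u^\top H(R)u.\tag{7}$$

By a change of variables, assume $R=I$, and write $H=H(I)$. Draw $J$ with probability proportional to its term in (5). By (6), $\Pr(j\in J)=t$. Let $P_J$ be the orthogonal projection onto $\ker A_J$.

Adjoin a vector $w$ of weight one in (5). Each Gram determinant that includes $w$ gains the factor $\|P_Jw\|^2$, so
$$1+w^\top(I+H)^{-1}w=\frac{\det(I+H+ww^\top)}{\det(I+H)}=1+\mathbb E\|P_Jw\|^2.$$
Thus $\mathbb EP_J=(I+H)^{-1}$. The vector $Z=P_J(I+H)u$ is admissible, has mean $u$, and has $\mathbb E\|Z\|^2=u^\top(I+H)u$. This proves (7).

**Step 3: separation.** Define
$$\mathcal N(u)=\sup_{R\succ0,\ \mathrm{tr}R=1}u^\top H(R)u,\qquad\Omega=\{u:\mathcal N(u)<1\}.$$
We have $u^\top H(I)u/k\le\mathcal N(u)\le u^\top H(I)u$. So $\sqrt{\mathcal N}$ is a norm, and $\Omega$ is open and bounded.

Every $u\in\Omega$ is the mean of an admissible $Z$ with $\mathrm{Cov}\,Z\preceq I$. Indeed, the covariances of admissible vectors with mean $u$ form a convex set. If none is at most $I$, separation gives $R\succeq0$ of trace one with $\mathrm{tr}(R\,\mathrm{Cov}\,Z)\ge1$ for all of them. This contradicts (7) applied to $R+\delta I$ for small $\delta>0$.

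**Step 4: a long vector in $\Omega$.** Put $\eta=s/(21k)$ and
$$\mathcal F(u,R)=u^\top H(R)u-\mathrm{tr}R+\psi(R)+\eta\log\det R,\qquad\Psi(u)=\sup_{R\succ0}\mathcal F(u,R).$$

For $u\in\Omega$,
$$\mathcal F(u,R)\le-(1-\mathcal N(u))\,\mathrm{tr}R+\psi(I)+s\log\mathrm{tr}R+\eta\log\det R.$$
So the supremum is attained. The Hessian in $R$ is negative definite, so the maximizer is unique and $\Psi$ is smooth on $\Omega$.

For $\mathrm{tr}R=1$ and $\tau>0$, monotonicity gives
$$\mathcal F(u,I+\tau R)\ge\tau\big(u^\top H(R)u-1\big)-k+\psi(I)+\eta\log(1+\tau).$$
Hence $\Psi=\infty$ outside $\Omega$. Since $\Psi$ is lower semicontinuous, $\Psi(u)-4\|u\|^2$ attains its minimum at some $u\in\Omega$.

Fix this $u$ and its maximizer $R$. Write $H=H(R)$ and $y=u^\top Hu$. Stationarity in $u$ gives $Hu=4u$, and stationarity under scaling of $R$ gives $\mathrm{tr}R=y+s+\eta k$. Thus
$$y=4\|u\|^2,\qquad\mathrm{tr}R=y+\tfrac{22}{21}s.\tag{8}$$

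To use the second-order condition, set
$$B=R+H,\qquad b_j=\sqrt{c_j}\,B^{-1/2}a_j,\qquad Y=B^{-1/2}RB^{-1/2},\qquad\delta_j=b_j^\top Yb_j>0.$$
Then $\|b_j\|^2=t$ and $\sum_jb_jb_j^\top=I-Y$. It follows that $\mathrm{tr}Y=s$ and $\sum_j\delta_j=\mathrm{tr}(Y-Y^2)\le s$.

Define the symmetric matrix
$$\Lambda_{ij}=t\,\mathbf 1_{i=j}-(b_i^\top b_j)^2.$$
It satisfies $\Lambda\mathbf 1=\delta$. So it is strictly diagonally dominant and positive definite. By the Neumann series, $\Lambda^{-1}$ has nonnegative entries.

Perturb $R$ in a symmetric direction $E$. Write $\tilde E=B^{-1/2}EB^{-1/2}$, and let $\gamma_j$ be the resulting derivative of $\log c_j$. Differentiating (6) gives $(\Lambda\gamma)_j=b_j^\top\tilde Eb_j$. Differentiating $\nabla\psi=B^{-1}$ then gives
$$\nabla^2\psi[E,E]=-\|\tilde E\|^2-\gamma^\top\Lambda\gamma.$$
The other terms of $\mathcal F$ are concave in $R$.

For a direction $w$, put $\alpha_j=\sqrt{c_j}\,a_j^\top u$, $\beta_j=\sqrt{c_j}\,a_j^\top w$ and $\zeta_j=\alpha_j\beta_j$. The second derivative of $\Psi$ along $w$ is the maximum over $E$ of the second derivative of $\mathcal F$ along $(w,E)$. Therefore
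$$8\|w\|^2\le\nabla^2\Psi[w,w]\le2\|\beta\|^2+\max_\gamma\big(4\gamma^\top\zeta-\gamma^\top\Lambda\gamma\big)=2\|\beta\|^2+4\zeta^\top\Lambda^{-1}\zeta.\tag{9}$$

Average (9) over $w\sim N(0,B^{-1}RB^{-1})$. We have $\mathbb E\beta_j^2=\delta_j$, so $\mathbb E\|\beta\|^2\le s$ and
$$|\mathbb E\zeta_i\zeta_j|\le\tfrac12(\alpha_i^2\delta_j+\alpha_j^2\delta_i).$$
Since $\Lambda^{-1}$ is entrywise nonnegative and $\Lambda^{-1}\delta=\mathbf 1$,
$$\mathbb E\,\zeta^\top\Lambda^{-1}\zeta\le\sum_i\alpha_i^2=y.$$
By Cauchy–Schwarz,
$$\mathbb E\|w\|^2=\mathrm{tr}(B^{-1}RB^{-1})\ge\frac{(\mathrm{tr}\,RB^{-1})^2}{\mathrm{tr}R}=\frac{s^2}{\mathrm{tr}R}.$$

Combining these estimates with (8) gives
$$4s^2\le(s+2y)\big(y+\tfrac{22}{21}s\big).$$
The right side increases with $y$ and equals $4s^2$ at $y=2s/3$. Hence $\|u\|^2=y/4\ge s/6$. Scale $u$ down to equality and apply Step 3.

**Step 5: arbitrary vectors.** Approximate the $a_j$ by vectors in general position. Replace each resulting $Z$ by its conditional expectation given $\{j:a_j^\top Z=0\}$. This preserves the conclusions and leaves at most $2^d$ atoms, indexed by these sets.

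Second moments are bounded. So along a subsequence all atom probabilities converge, as do all atoms of nonvanishing probability. The remaining atoms contribute $o(1)$ to the mean, by Cauchy–Schwarz. Dropping them only decreases the second-moment matrix. The limit has all the required properties. ∎

### A.5 Beyond low rank

We prove Theorem 2. For $0<p<1$, let $\xi(p)$ be the positive root of
$$\xi+(d-k)\frac{\xi}{1+\xi}=pd.\tag{10}$$
It is continuous in $p$, and $\xi(2\epsilon)$ is the number $\xi$ in the theorem.

**Proof of (a).** Parametrize a piece of the manifold by a $C^1$ immersion $\phi$. Choose a point $z_0$ maximizing the sum, over coordinate sets $J$, of the ranks of $D\phi_J$. Each rank is lower semicontinuous, so each is constant near $z_0$. After a linear change of parameters, $A=D\phi(z_0)$ has orthonormal columns. Call its rows $a_j^\top$.

Fix $p<2\epsilon$. Write $\xi=\xi(p)$, $\rho=\xi/(1+\xi)$ and $t=1-p/\rho$. Equation (10) gives $k-td=1+\xi$. Proposition 2 supplies $Z'$ with
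$$\mathrm{Cov}\,Z'\preceq I,\qquad\|\mathbb EZ'\|^2=(1+\xi)/6,\qquad\Pr(a_j^\top Z'\ne0)\le p/\rho.$$
If $t\le0$, a constant $Z'$ has these properties.

Let $Z=Z'$ with probability $\rho$, and $Z=0$ otherwise. Since $(1-\rho)(1+\xi)=1$,
$$\Pr(a_j^\top Z\ne0)\le p,\qquad\|\mathbb EZ\|^2=\rho\xi/6,\qquad\mathrm{Cov}\,Z\preceq\tfrac76\rho I.$$

For an atom $z$ of $Z$, let $J=\{j:a_j^\top z=0\}$. By the constant rank theorem, the level set of $\phi_J$ through $z_0$ has tangent space $\ker A_J$, which contains $z$. Thus, as $\eta\to0$, there are points
$$\phi(z_0)\pm\eta Az+o(\eta)\in\mathcal S$$
that agree exactly with $\phi(z_0)$ on $J$.

Use these two points as $X$ and $X'$ in Lemma 2, and let $\eta\to0$. This gives
$$\Delta^*\ge\frac{\rho\xi/6}{7\rho/6}=\frac{\xi(p)}7.$$
Finally let $p\uparrow2\epsilon$. ∎

**Proof of (b).** Put $p=2\epsilon$ and $r=d-k$. For $r=0$, use Proposition 1.

Otherwise, fix an $r\times k$ Cauchy matrix $Q_0$, so that all its square submatrices are invertible. For small $\eta>0$, let $Q$ be a positive multiple of
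$$Q_0\,\mathrm{diag}(\eta^{-1},\dots,\eta^{-k})$$
with operator norm at most $\eta$. Take $\mathcal S=\{(z,Qz):z\in\mathbb R^k\}$.

Suppose $z\ne0$ has $w$ nonzero entries and $Qz$ has $w'$ zero entries. Invertibility of the submatrices forces $w'<w$. Solve the $w'$ vanishing equations for the quantities $\eta^{-l}z_l$ at the $w'$ largest indices of the support of $z$. Each is a bounded combination of such quantities at smaller indices. These $w'$ entries therefore satisfy $|z_l|\le K\eta\|z\|$, where $K$ depends only on $Q_0$.

Call an entry *large* if $|z_l|>K\eta\|z\|$. There are at most $w-w'$ large entries, while $(z,Qz)$ has $w+r-w'$ nonzero entries. Thus a nonzero vector of $\mathcal S$ has at least $r$ more nonzero entries than $z$ has large entries.

Now let $Z=(z,Qz)$ be as in Definition 2, scaled so that $\mathrm{Cov}\,Z\preceq I$. Put
$$y=\|\mathbb Ez\|^2,\qquad\rho=\Pr(z\ne0),\qquad\pi_l=\Pr(z_l\text{ is large})\le p.$$
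Counting nonzero entries gives
$$r\rho+\sum_l\pi_l\le pd.$$

Applying (1) in the direction of $\mathbb Ez$ gives $\rho\ge y/(1+y)$. Proposition 1 bounds $y$, and hence $\mathbb E\|z\|$, independently of $\eta$ and $Z$. Applying (1) to $z_l$ and the event that it is large then gives
$$|\mathbb Ez_l|\le\sqrt{\pi_l/(1-p)}+O(\eta),$$
uniformly in $Z$. So $y'=(1-p)y$ satisfies
$$y'+r\frac{y'}{1+y'}\le\sum_l\pi_l+r\rho+O(\eta)\le pd+O(\eta).$$

The left side has derivative at least one in $y'$. Comparison with (10) gives $y'\le\xi+O(\eta)$. Since $\|\mathbb EZ\|^2\le(1+\eta^2)y$,
$$\omega(\mathcal S,p)\le\frac{\xi}{1-p}+O(\eta).$$
For small enough $\eta$, Lemma 1 gives $\Delta^*(\mathcal S,\epsilon)\le5\xi/(1-2\epsilon)$. ∎
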